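# Sharp Tail Bounds for Weakly Dependent Sequences under Roussas–Ioannides-Type Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bounded, centered, stationary sequences that satisfy a Roussas–Ioannides-type inequality for a fixed number $\gamma$ of blocks, with exponents $p_1,\dots,p_\gamma\in(1,\infty)$ and a coefficient $Kr^{-a}$, $a>1$. We determine the best tail bound for their partial sums, up to constants in the exponent, and construct one $\pm1$-valued sequence that attains it at all sample sizes and all levels. If $\sum1/p_i<1$, the worst-case large deviation probability is polynomial, as is known under strong mixing. It is $\exp\{-\Theta(\log^2n)\}$ if $\sum1/p_i=1$. It is $\exp\{-\Theta(n^b)\}$ if $\sum1/p_i>1$, where $\sum p_i^{-1/(1-b)}=1$. For $\rho$-mixing at rate $O(r^{-a})$, the best constant in front of $\log^2n$ is $a/(2\log2)$. All these sequences are $\psi$-weakly dependent. The exponential inequality of Hwang and Shin (2014) holds throughout such a class if and only if $\sum p_i^{-4/3}\ge1$, so it is false in the generality in which it was stated.

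**Keywords:** Weak dependence, exponential inequality, lower bound, covariance inequality, $\rho$-mixing.

## 1. Introduction

This paper determines how much concentration of a partial sum $S_n=\sum_{t=1}^nX_t$ follows from a covariance inequality whose coefficient decays polynomially. The question comes from Theorem 1 of Hwang and Shin (2014). For bounded, centered, stationary sequences that are $\psi$-weakly dependent with coefficients $\theta_r=o(r^{-2})$, that theorem asserts
$$P(|S_n|\ge tn)\le C_0\log n\,\exp\Big(-\frac{n^{1/4}}{2\log n}\,t\Big)\tag{1.1}$$
for each $t>0$ and all large $n$. Its proof rests on an inequality of the type studied by Roussas and Ioannides (1987) and Hwang and Shin (2013). For functions $\xi_i$ of separated blocks, this bounds $|E\prod\xi_i-\prod E\xi_i|$ by a small multiple of $\prod\|\xi_i\|_{p_i}$, where $\sum1/p_i<1$.

The range $\sum1/p_i<1$ corresponds to strong mixing and is well understood. Rio (2017) gives polynomial tail bounds under polynomial mixing rates. Dedecker *et al.* (2018) showed with slowly mixing Markov chains that polynomial tails do occur, which already conflicts with (1.1). The exponential inequalities of Kallabis and Neumann (2006), Doukhan and Neumann (2007) and Merlevède *et al.* (2011) all need coefficients that decay faster than any power.

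One may keep the polynomial rate and strengthen the norms instead. The resulting measures of dependence were studied by Bradley and Bryc (1985) and Bradley *et al.* (1987); see also Bradley (2005). Two blocks with $p_1=p_2=2$ give $\rho$-mixing. There the moment inequalities of Shao (1995) show that large deviation probabilities decay faster than any power. Exponential decay holds under $\phi$-mixing with summable coefficients (Rio, 2017). Chiyonobu and Kusuoka (1988) proved a large deviation principle under hypermixing, which controls arbitrarily many blocks at once. To our knowledge, the true order of the tail has not been found for polynomial $\rho$-mixing, or for a fixed number of blocks with $1<p_i<\infty$ and $\sum1/p_i\ge1$.

We find this order for bounded sequences, for all exponents in $(1,\infty)$ and rates $r^{-a}$ with $a>1$, uniformly from the central limit scale to the scale $n$. The main step is an example in which rare intervals of every length carry drifts of every size. A matching inequality shows that the example is extremal.

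Section 2 defines the classes of sequences. The results are stated in Section 3 and proved in Section 4.

## 2. ψ-Weak Dependence and Roussas–Ioannides-Type Inequalities

Following Doukhan and Louhichi (1999), a sequence is *$\psi$-weakly dependent* with coefficients $\theta_r\downarrow0$ if
$$|\mathrm{Cov}(g(X_{i_1},\dots,X_{i_u}),h(X_{j_1},\dots,X_{j_v}))|\le\psi(g,h,u,v)\,\theta_r\tag{2.1}$$
whenever $i_1\le\dots\le i_u<i_u+r\le j_1\le\dots\le j_v$. Here $g$ and $h$ are bounded by one and Lipschitz for the $l_1$-norm. We work with the following smaller classes.

**Definition 1.** *Let $\gamma\ge2$, $\mathbf p=(p_1,\dots,p_\gamma)\in(1,\infty)^\gamma$, $a>1$ and $K>0$. The class $\mathcal C(\mathbf p,a,K)$ consists of the strictly stationary sequences $\{X_t\}_{t\in\mathbb Z}$ with $EX_0=0$ and $|X_0|\le1$ such that*
$$\Big|E\prod_{i=1}^\gamma\xi_i-\prod_{i=1}^\gamma E\xi_i\Big|\le Kr^{-a}\prod_{i=1}^\gamma\|\xi_i\|_{p_i}\tag{2.2}$$
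*for all integers $r\ge1$, all finite intervals $A_1,\dots,A_\gamma\subset\mathbb Z$ with $\min A_{i+1}-\max A_i\ge r$, and all bounded measurable functions $\xi_i$ of $X_{A_i}=(X_t)_{t\in A_i}$.*

For $\mathbf p=(2,2)$, condition (2.2) says that the maximal correlation coefficients satisfy $\rho(r)\le Kr^{-a}$.

Take $\xi_i=1$ for $i\ge3$, and subtract $g(0)$ or $h(0)$ where this helps. Then (2.2) bounds the covariance in (2.1) by
$$Kr^{-a}\min\{\|g\|_\infty,\,u\,\mathrm{Lip}(g)\}\,\min\{\|h\|_\infty,\,v\,\mathrm{Lip}(h)\}.$$
So every member of $\mathcal C(\mathbf p,a,K)$ is $\psi$-weakly dependent with $\theta_r=Kr^{-a}$, for each of the functions $\psi_0,\psi_2,\eta,\kappa,\lambda$ of Hwang and Shin (2014). If $a>2$, it meets all the hypotheses of their two theorems. It is also strongly mixing with $\alpha(r)\le Kr^{-a}$, and
$$\sum_{i,j=1}^n|\mathrm{Cov}(X_i,X_j)|\le Vn,\qquad V=1+2K\sum_{r\ge1}r^{-a}.\tag{2.3}$$

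The order of the tail will depend on $\mathbf p$ only through the unique number $b<1$ with
$$\sum_{i=1}^\gamma p_i^{-1/(1-b)}=1.\tag{2.4}$$
Put $w_i=p_i^{-1/(1-b)}$ and $s=\sum1/p_i$. Then $\sum w_i=1$, $1/p_i=w_i^{1-b}$, and $b$ has the sign of $s-1$. If all $p_i$ equal $p$, then $b=1-\log p/\log\gamma$.

## 3. Main Results

For $n\ge2$ and $0<x\le n$, write $z=x^2/n$ and
$$I(n,x)=\begin{cases}\min\{z,\log n\},& b<0,\\ \log n\cdot\log(1+z/\log n),& b=0,\\ \min\{z,\;z^b\log^{1-b}(en/x)\},&0<b<1.\end{cases}$$
Theorem 1 gives the example, and Theorem 2 shows that it is extremal. Theorem 3 identifies the constant in the critical case with two blocks.

**Theorem 1.** *For all $\mathbf p,a,K$ as in Definition 1, there are a $\{-1,1\}$-valued sequence in $\mathcal C(\mathbf p,a,K)$ and a constant $C$ such that*
$$P(S_n\ge x)\ge C^{-1}\exp\{-C\,I(n,x)\}\qquad\text{for all }n\ge2,\ 0<x\le n.$$

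**Theorem 2.** *There are constants $c,C>0$, depending only on $\mathbf p,a,K$, such that every sequence in $\mathcal C(\mathbf p,a,K)$ satisfies*
$$P\Big(\max_{k\le n}|S_k|\ge x\Big)\le C\exp\{-c\,I(n,x)\}\qquad\text{for all }n\ge2,\ 0<x\le n.$$

**Theorem 3.** *Let $\gamma=2$, $1/p_1+1/p_2=1$, $a>1$, and $H=p_1^{-1}\log p_1+p_2^{-1}\log p_2$.*

*(a) For every $K$, every sequence in $\mathcal C(\mathbf p,a,K)$ and every $t\in(0,1]$,*
$$\limsup_{n\to\infty}\frac{\log P(|S_n|\ge tn)}{\log^2n}\le-\frac a{2H}.$$

*(b) For every $\beta>a/(2H)$, there are $K,c>0$ and a $\{-1,1\}$-valued sequence in $\mathcal C(\mathbf p,a,K)$ with $P(S_n=n)\ge c\exp(-\beta\log^2n)$ for all $n\ge1$.*

**Remark 1.** For fixed $t\in(0,1]$ and $n\to\infty$, Theorems 1 and 2 give
$$-\log\sup_{\mathcal C(\mathbf p,a,K)}P(|S_n|\ge tn)\asymp\begin{cases}\log n,&s<1,\\ \log^2n,&s=1,\\ n^b,&s>1.\end{cases}$$
The first line is essentially known and is included for comparison. None of the three orders depends on $a$. In particular, no polynomial $\rho$-mixing rate implies a stretched exponential bound. By Theorem 3, the best constant for $\rho$-mixing is $a/(2\log2)$. In contrast, replacing the two $L^2$-norms by $L^p$-norms with $1<p<2$ gives the order $n^{1-\log_2p}$.

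**Remark 2.** It follows that (1.1) holds throughout $\mathcal C(\mathbf p,a,K)$ if and only if $b\ge1/4$, that is,
$$\sum_{i=1}^\gamma p_i^{-4/3}\ge1.$$
For two equal exponents this reads $p\le2^{3/4}$. When $b<1/4$, the sequence of Theorem 1 violates (1.1) for each $t\in(0,1]$ and all large $n$, however large $a$ is.

This sequence is strongly mixing, so it satisfies the inequality of Roussas and Ioannides (1987) for every number of blocks. Letting that number grow with $n$, as Hwang and Shin (2014) do, therefore cannot help. The gap in their proof is that an exponential moment of a block sum is treated as bounded because its exponent tends to zero in probability.

**Remark 3.** For $b>0$, Theorem 2 implies the Bernstein-type inequality
$$P(|S_n|\ge x)\le C\exp\Big(-\frac{c\,x^2}{n+n^bx^{2-2b}}\Big).$$
This has the shape proposed in Theorem 2 of Hwang and Shin (2014), with different parameters. In all three regimes $I(n,x)\asymp x^2/n$ exactly when $x=O(\sqrt{n\log n})$. Hence, under (2.2), no Gaussian-type bound extends beyond this zone.

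## 4. Proofs

We write $w_*=\min w_i$ and $w^*=\max w_i$. Unnumbered constants may change from line to line, except within an induction. We first recall the one external result that we need.

**Lemma 1.** (Rio, 2017, Theorem 6.2, bounded case) *Let $\{X_t\}$ be centered, with $|X_t|\le1$ and $\alpha(r)\le Kr^{-a}$, and let (2.3) hold. There is $C=C(a,K)$ such that, for all real $y>0$ and $k\ge1$,*
$$P\Big(\max_{j\le n}|S_j|\ge4y\Big)\le4\Big(1+\frac{y^2}{kVn}\Big)^{-k/2}+\frac{Cn}y\Big(\frac ky\Big)^a.$$

We also use the elementary bounds
$$c\min\{z,\log n\}\le I(n,x)\le z.\tag{4.1}$$
These are clear for $b\le0$. For $b>0$, note that $\log(en/x)\ge\frac14\log n$ if $x\le n^{3/4}$, and that $z^b\ge n^{b/2}$ otherwise.

**The construction.** Rare long runs are the usual source of lower bounds under mixing; see Bryc and Dembo (1996) and Dedecker *et al.* (2018). Here the runs may carry a weak drift, and their frequencies are tuned to the norms in (2.2).

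A *patch* is a pair $(J,\delta)$, where $J\subset\mathbb Z$ is a finite nonempty interval and $\delta\in\{1,\frac12,\frac14,\dots\}$ is its *mark*. Let $\pi(\ell,\delta)\ge0$ satisfy
$$\sum_{\ell,\delta}\ell\,\pi(\ell,\delta)\le1/100.\tag{4.2}$$
Let $\Pi$ be the random set that contains each patch $(J,\delta)$ independently with probability $\pi(|J|,\delta)$. For a set $\omega$ of patches, let $D_t(\omega)$ be the largest mark of a patch of $\omega$ covering $t$, or $0$ if there is none. Put $\mu=ED_0(\Pi)\le1/100$ and
$$q(d)=\frac12\Big(1+\frac{d-\mu}{1-\mu}\Big).$$
Let $U_t$ be independent uniform variables on $[0,1]$, independent of $\Pi$. Set $X_t(\omega)=1$ if $U_t\le q(D_t(\omega))$, and $X_t(\omega)=-1$ otherwise. Our sequence is $X_t=X_t(\Pi)$. It is strictly stationary and centered, and it equals $1$ on every patch of $\Pi$ with mark $1$.

The next lemma bounds the cost of adding patches. A patch can be paid for either by conditioning on its presence or by a change of measure.

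**Lemma 2.** *For $1<p<\infty$ there is a constant $\nu_p$, not depending on $\pi$, with the following property. Put $W_p(0,\delta)=1$ and*
$$W_p(m,\delta)=\min\{\pi(m,\delta)^{-1/p},\ \exp(\nu_p\delta^2m)\},\qquad m\ge1.$$
*For every finite interval $A$, every function $f$ on $\{-1,1\}^A$ and every finite set $\omega$ of patches,*
$$E|f(X_A(\Pi\cup\omega))|\le\|f(X_A)\|_p\prod_{(J,\delta)\in\omega}W_p(|J\cap A|,\delta).$$

**Proof:** Replacing each $J$ by $J\cap A$ does not change $X_A(\Pi\cup\omega)$. Since $W_p\ge1$, we may discard empty and repeated patches, and so assume that all patches of $\omega$ lie in $A$. Let $\omega_1$ consist of those for which the first term attains the minimum in $W_p$, and let $\omega_2=\omega\setminus\omega_1$.

The set $\Pi\cup\omega_1$ has the law of $\Pi$ conditioned on $\omega_1\subset\Pi$. Hence
$$\|f(X_A(\Pi\cup\omega_1))\|_p\le\|f(X_A)\|_p\prod_{(J,\delta)\in\omega_1}\pi(|J|,\delta)^{-1/p}.$$

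Given $\Pi$, each of the vectors $X_A(\Pi\cup\omega_1)$ and $X_A(\Pi\cup\omega)$ has independent coordinates. Their laws differ at $t$ only if $d=D_t(\Pi\cup\omega_1)$ is smaller than $d'=D_t(\omega_2)$. In that case $d\le1/2$, so $q(d)\in[\frac14,\frac34]$, and $0\le q(d')-q(d)\le d'$. The likelihood ratio at $t$ is therefore $1+Y$, where $Y\ge-1$, $|Y|\le4d'$ and $E(Y\mid\Pi)=0$.

Let $p'=p/(p-1)$. On $[-1,4]$ we have $(1+y)^{p'}\le1+p'y+C_py^2$. So, for a suitable $\nu_p$, the full likelihood ratio has $L^{p'}$-norm at most
$$\exp\Big(\nu_p\sum_tD_t(\omega_2)^2\Big)\le\prod_{(J,\delta)\in\omega_2}\exp(\nu_p\delta^2|J|).$$
Hölder's inequality completes the proof. □

**Lemma 3.** *Define*
$$\pi^*(\ell,\delta)=\pi(\ell,\delta)\max_{m_1+\dots+m_\gamma\le\ell}\ \prod_iW_{p_i}(m_i,\delta),\qquad\Delta(r)=(\gamma-1)\sum_{\ell>r}\sum_\delta\ell\,\pi^*(\ell,\delta),$$
*where the $m_i$ are nonnegative integers. If $\Delta(0)\le1/100$, then (4.2) holds, and (2.2) holds with $C_\gamma\Delta(r)$ in place of $Kr^{-a}$. The constant $C_\gamma$ depends only on $\gamma$.*

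**Proof:** The first assertion follows from $\pi\le\pi^*$. Write $\xi_i=f_i(X_{A_i})$, and normalize so that $\|\xi_i\|_{p_i}=1$.

Let $\mathcal B$ be the set of patches that meet at least two of the $A_i$. Such a patch has length greater than $r$ and covers $\max A_i$ for some $i<\gamma$. Hence $\sum_{\mathcal B}\pi^*\le\Delta(r)$. The set $\Pi_0=\Pi\cap\mathcal B$ is thus almost surely finite, and $P(\Pi_0\neq\emptyset)\le\Delta(r)\le1/2$.

For finite $\omega\subset\mathcal B$, put $G_i(\omega)=Ef_i(X_{A_i}((\Pi\setminus\mathcal B)\cup\omega))$. The set $\Pi\setminus\mathcal B$ has the law of $\Pi$ conditioned on $\Pi_0=\emptyset$. So Lemma 2 gives
$$|G_i(\omega)|\le2\prod_{(J,\delta)\in\omega}W_{p_i}(|J\cap A_i|,\delta).$$

The $\xi_i$ are conditionally independent given $\Pi_0$, with conditional means $G_i(\Pi_0)$. Also $P(\Pi_0=\omega)\le\prod_\omega\pi(|J|,\delta)$. Therefore, for every nonempty $T\subset\{1,\dots,\gamma\}$,
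$$\Big|E\prod_{i\in T}\xi_i-\prod_{i\in T}G_i(\emptyset)\Big|\le2^\gamma\Delta(r)+2^\gamma\Big(\prod_{\mathcal B}(1+\pi^*)-1\Big)\le2^{\gamma+2}\Delta(r).$$
Apply this to the full set and to each singleton, and use $|G_i(\emptyset)|\le2$ and $|E\xi_i|\le1$. □

We now prepare the choice of $\pi$. Put $L_\delta=\log(e/\delta)$ and $\ell_\delta=\delta^{-2}L_\delta$, so that $0\le\log\ell_\delta\le3L_\delta$. Given $R\ge3$, call $(\ell,\delta)$ *admissible* if $\ell\ge R\ell_\delta$. For admissible pairs define
$$\Gamma(\ell,\delta)=\begin{cases}\log\ell,&b<0,\\ \log\ell\cdot\log(\ell/\ell_\delta),&b=0,\\ QL_\delta(\ell/\ell_\delta)^b-\log\ell,&b>0.\end{cases}$$
For all other pairs, including those with $\ell=0$, put $\Gamma(\ell,\delta)=0$.

**Lemma 4.** *There are $R\ge3$ and $Q,c_1>0$, depending only on $\mathbf p$, such that $\Gamma\ge0$ and*
$$\sum_i\frac{\Gamma(m_i,\delta)}{p_i}\le\Gamma(\ell,\delta)-c_1\log\ell$$
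*whenever $(\ell,\delta)$ is admissible and the nonnegative integers $m_i$ have sum at most $\ell$.*

**Proof:** If $b<0$, take $c_1=1-s$.

If $b=0$, some $m_j$ is at most $\ell/2$, and then $\Gamma(m_j,\delta)\le\Gamma(\ell,\delta)-\log2\cdot\log\ell$. The other values are at most $\Gamma(\ell,\delta)$. Take $c_1=w_*\log2$.

Let $b>0$. Define $\varepsilon\in(0,\frac12)$ by $(1-w_*)^{1-b}=1-2\varepsilon$. Put $\tau=\varepsilon^{1/b}$, $Q=2(3+1/b)/\varepsilon$ and $h(m)=QL_\delta(m/\ell_\delta)^b$. For admissible pairs,
$$\log\ell\le3L_\delta+b^{-1}(\ell/\ell_\delta)^b\le\varepsilon h(\ell)/2.$$
Thus $0\le\Gamma(\cdot,\delta)\le h$. By Hölder's inequality, every $T\subset\{1,\dots,\gamma\}$ satisfies
$$\sum_{i\in T}\frac{h(m_i)}{p_i}=\sum_{i\in T}w_i^{1-b}h(m_i)\le\Big(\sum_{i\in T}w_i\Big)^{1-b}h(\ell).$$

Suppose that, for some $j$, either $m_j<\tau\ell$ or $(m_j,\delta)$ is not admissible. Then $\Gamma(m_j,\delta)\le\varepsilon h(\ell)$. Taking $T=\{i:i\ne j\}$, we bound the sum in the lemma by
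$$(1-\varepsilon)h(\ell)\le\Gamma(\ell,\delta)-\log\ell.$$

In the remaining case the sum is at most
$$h(\ell)-s\log(\tau\ell)=\Gamma(\ell,\delta)-(s-1)\log\ell+s\log(1/\tau).$$
Since $s>1$ and $\ell\ge R$, a large $R$ gives the claim with $c_1=\min\{1,(s-1)/2\}$. □

**Proof of Theorem 1:** Let $\pi(\ell,\delta)=\exp\{-B\,\Gamma(\ell,\delta)\}$ for admissible pairs, and $\pi(\ell,\delta)=0$ otherwise. Put $\nu=\max_i\nu_{p_i}$.

Let $(\ell,\delta)$ be admissible, so that $L_\delta\le\log\ell$. If $(m,\delta)$ is admissible, then $W_{p_i}(m,\delta)\le\exp\{B\,\Gamma(m,\delta)/p_i\}$. If it is not, then $W_{p_i}(m,\delta)\le\exp(\nu RL_\delta)\le\ell^{\nu R}$. Lemma 4 now gives
$$\pi^*(\ell,\delta)\le\ell^{\gamma\nu R-Bc_1}.$$
At most $\ell$ marks are admissible for the length $\ell$, and none if $\ell<3$. We can therefore fix $B$ so large that $\Delta(0)\le1/100$ and $C_\gamma\Delta(r)\le Kr^{-a}$ for all $r\ge1$. By Lemma 3, the sequence belongs to $\mathcal C(\mathbf p,a,K)$.

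Now fix $n$ and $x$, and put $y=x+10\sqrt{Vn}$. Let $\delta$ be the smallest mark that is at least $\min\{1,8y/n\}$. Then
$$\delta\ge x/n,\qquad\delta^2n\le C(1+z).\tag{4.3}$$
Let $S_n'$ be the partial sum after the patch $([1,n],\delta)$ has been added to $\Pi$. We claim that $P(S_n'\ge x)\ge1/2$.

If $\delta=1$, then $S_n'=n$. Otherwise $\delta n\ge8y$, and $S_n'\ge S_n+2N$, where $N$ counts the $t\in[1,n]$ with $D_t(\Pi)=0$ and $q(0)<U_t\le q(\delta)$. By (4.2) and Markov's inequality, at least $n/2$ sites are uncovered with probability at least $0.98$. Given such a $\Pi$, the variable $N$ is binomial with mean at least $\delta n/4\ge2y\ge20$. By Chebyshev's inequality, $N\ge y$ with conditional probability at least $4/5$. Finally, $P(S_n<-10\sqrt{Vn})\le0.01$ by (2.3). The claim follows.

Apply Lemma 2 with $p=2$ to the indicator of $\{S_n\ge x\}$. This gives
$$P(S_n\ge x)\ge\tfrac14\max\{\pi(n,\delta),\ \exp(-2\nu_2\delta^2n)\}.\tag{4.4}$$
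If $z\le\log n$, the second term proves the theorem, by (4.1) and (4.3). So let $z>\log n$. Then $x\ge1$, $I(n,x)\ge c\log n$ and $\delta^2n\le Cz$.

If $(n,\delta)$ is not admissible, then $\delta^2n<RL_\delta\le R\log(en)$, and the second term suffices again. If it is admissible, we bound $\Gamma(n,\delta)$ in each regime.

- For $b<0$, we have $\Gamma(n,\delta)=\log n=I(n,x)$.
- For $b=0$, put $u=n/\ell_\delta\ge3$. Then $\log n\le3L_\delta+\log u\le4L_\delta\sqrt u$, so $\sqrt u\le4\delta^2n/\log n\le Cz/\log n$. Hence $\Gamma(n,\delta)=\log n\cdot\log u\le C\,I(n,x)$.
- For $b>0$, we have $\Gamma(n,\delta)\le Q(\delta^2n)^bL_\delta^{1-b}\le Cz^b\log^{1-b}(en/x)$. Hence $\min\{\Gamma(n,\delta),\delta^2n\}\le C\,I(n,x)$.

In each case (4.4) gives the stated bound. □

For the upper bounds, fix a sequence in $\mathcal C(\mathbf p,a,K)$. Say that an interval *reaches* $x>0$ if the sum of the $X_t$ over one of its subintervals is at least $x$. Let $F(n,x)$ be the probability that $[1,n]$ reaches $x$. This function is nondecreasing in $n$, nonincreasing in $x$, and zero for $x>n$.

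The next lemma cuts a path at first passage times. The idea is that of Hoffmann-Jørgensen (1974), which Peligrad (1985) used under $\phi$-mixing.

**Lemma 5.** *Let $1\le r\le n$ be integers, and let $x_1,\dots,x_\gamma,y>0$ satisfy $x\ge\sum x_i+2\gamma y$. Then*
$$F(n,x)\le\frac{2n}rF(r,y)+\Big(\frac{2n}r\Big)^\gamma\max\Big[\prod_iF(n_i,x_i)+Kr^{-a}\prod_iF(n_i,x_i)^{1/p_i}\Big].$$
*Here and below, the maximum is over positive integers $n_i$ with $\sum n_i\le n$, and an empty maximum is zero.*

**Proof:** Divide $[1,n]$ into at most $2n/r$ consecutive cells of length $r$, the last possibly shorter. The first term bounds the probability that some cell reaches $y$. Suppose that no cell does, and that $S_v-S_u\ge x$ for some $0\le u<v\le n$.

Let $\sigma$ be the first time after $u$ with $S_\sigma-S_u\ge x_1$, and let $e_1$ be the right end of its cell. For $u\le t\le\min\{e_1+r,n\}$ we have $S_t-S_u<x_1+2y$. Indeed, this difference is below $x_1$ up to time $\sigma-1$, and the remaining terms lie in at most two cells. Hence $v>e_1+r$ and $S_v-S_{e_1+r}>x-x_1-2y$.

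Repeat the step from $e_1+r$ with the level $x_2$, and so on, $\gamma-1$ times in all. We obtain nonempty intervals
$$[1,e_1],\quad(e_1+r,e_2],\quad\dots,\quad(e_{\gamma-1}+r,n]$$
that reach $x_1,\dots,x_\gamma$, respectively. There are at most $(2n/r)^\gamma$ choices of $(e_i)$. For each choice, apply (2.2) to the indicators of these $\gamma$ events and use stationarity. □

**Proof of Theorem 2:** The class is invariant under a change of sign, so it is enough to prove
$$F(n,x)\le C\exp\{-c\,I(n,x)\}.\tag{4.5}$$

*Step 1: a first bound.* We have $F(n,x)\le P(\max_{j\le n}|S_j|\ge x/2)$. If $k=\min\{z,\log n\}\ge1$, apply Lemma 1 with this $k$ and $y=x/8$. The first term is at most $4e^{-ck}$, and the second is at most $Cn^{(1-a)/2}\log^an$. The case $k<1$ is trivial. So there are $C_1\ge1$ and $c_0>0$ with
$$F(n,x)\le C_1\exp(-c_0\min\{z,\log n\}).\tag{4.6}$$
This proves (4.5) when $b<0$. By (4.1), it also proves (4.5) when $z\le\log n$.

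*Step 2: a recursion.* Let $\sqrt{n\log n}\le x\le n$. For a small $\epsilon\in(0,1/8]$, put
$$r=\lceil n^{1-4\epsilon}\rceil,\qquad y=n^{-\epsilon}x,\qquad\bar x=x-2\gamma y,\qquad x_i=w_i\bar x.$$
For large $n$ we have $2\le r<n$, $y\ge3$, $\bar x\ge x/2$ and
$$y^2/r\ge n^{2\epsilon}z/2\ge\log r.\tag{4.7}$$
By (4.6), $F(n_1,x_1)\le F(n,w_1x/2)\le C_1n^{-c_0w_1^2/4}$. Hence
$$\prod_iF(n_i,x_i)\le Cn^{-c'}\prod_iF(n_i,x_i)^{1/p_i},$$
where $c'>0$ does not depend on $\epsilon$. Moreover, $r^{-a}\le n^{-1/2}$ and $(2n/r)^\gamma\le2^\gamma n^{4\gamma\epsilon}$. Fix $c_2=\min\{c',1/2\}/2$ and $\epsilon=c_2/(8\gamma)$. For large $n$, Lemma 5 then gives
$$F(n,x)\le nF(r,y)+n^{-c_2}\max\prod_iF(n_i,x_i)^{1/p_i}.\tag{4.8}$$

In using (4.8) we may assume $y\le r$ and $x_i\le n_i$, since otherwise the corresponding term vanishes. Note that $n_i<n$. With $Z=4/w_*^2$, we also have
$$z\ge Z\log n\quad\Longrightarrow\quad x_i^2\ge n\log n\ge n_i\log n_i.\tag{4.9}$$

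*Step 3: the case $b>0$.* The function $\chi(T)=T^{-b}(2/b+\log T)^{1-b}$ is decreasing and convex on $[1,\infty)$, as two differentiations of $\log\chi$ show. For $1\le x\le n$ put
$$\Psi(n,x)=x^b\chi(n/x)=z^b\big(2/b+\log(n/x)\big)^{1-b},\qquad\Phi(n,x)=c\,(1+x^{-\epsilon/2})\,\Psi(n,x).$$
We show by induction on $n$ that, if $c$ is small enough,
$$F(n,x)\le e^{1-\Phi(n,x)}\qquad\text{whenever }1\le x\le n,\ x^2\ge n\log n.\tag{4.10}$$
Together with Step 1, this gives (4.5).

Write $\Phi=\Phi(n,x)$. We may assume $\Phi>1$. Since $\Phi\le2c\chi(1)n^b$, a small $c$ then forces $n$ to exceed any prescribed threshold. None of the thresholds below depends on $c$. In particular, we may use $\Psi(n,x)\le z^b(2\log n)^{1-b}$.

If $\Phi\le(c_0/2)\log n$, then (4.10) follows from (4.6). So let $\Phi>(c_0/2)\log n$. Then $(z/\log n)^b\ge c_0/(8c)$, which gives $z\ge Z\log n$ for small $c$. By (4.7) and (4.9), the induction hypothesis applies to every term of (4.8).

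Since $x_i^b/p_i=w_i\bar x^b$, Jensen's inequality gives
$$\sum_i\frac{\Psi(n_i,x_i)}{p_i}=\bar x^b\sum_iw_i\,\chi\Big(\frac{n_i}{w_i\bar x}\Big)\ge\Psi(n,\bar x)\ge(1-4\gamma n^{-\epsilon})\Psi(n,x).$$
Since $x_i\le w^*x$ and $1\le x\le n$, we also have
$$1+x_i^{-\epsilon/2}\ge(1+x^{-\epsilon/2})(1+c_3n^{-\epsilon/2}),\qquad c_3=\tfrac12\big((w^*)^{-\epsilon/2}-1\big)>0.$$
For large $n$, these two bounds yield $\sum_i\Phi(n_i,x_i)/p_i\ge\Phi$. The second term of (4.8) is therefore at most $n^{-c_2}e^{s-\Phi}\le e^{-\Phi}$.

For the first term, (4.7) shows that for large $n$
$$\frac{\Phi(r,y)}\Phi\ge\frac{(n^{2\epsilon}/2)^b}{2(2\log n)^{1-b}}\ge1+\frac4{c_0}.$$
Hence $\Phi(r,y)\ge\Phi+2\log n$, and $nF(r,y)\le e^{-\Phi}$. Adding the two terms proves (4.10).

*Step 4: the case $b=0$.* For $3\le x\le n$ with $x^2\ge n\log n$, now put
$$v(n,x)=\log\frac{x^2}{n\log x}\in[0,\log n],\qquad\Psi(n,x)=v(n,x)\log x.$$
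Fix $c>0$ with $c\log(2Z)\le c_0$ and $4c\log Z\le c_2$. We show by induction on $n$ that, in this range,
$$F(n,x)\le\exp\{M-c\,\Psi(n,x)\}.\tag{4.11}$$
The argument below needs $n\ge n_0$, where $n_0$ does not depend on $M$. Take $M=\max\{\log C_1,\,c\log^2n_0\}$, which makes (4.11) trivial for $n<n_0$.

If $z\le Z\log n$, then $\Psi(n,x)\le\log(2Z)\log n$, and (4.6) suffices. Otherwise (4.9) applies. From $x/\sqrt Z\le x_i\le x$ we get $v(n_i,x_i)\ge v(n,x)-\log Z\ge0$, and so
$$\Psi(n_i,x_i)\ge\Psi(n,x)-2\log Z\cdot\log n.$$
As $\sum1/p_i=1$, the second term of (4.8) is at most $n^{-c_2/2}\exp\{M-c\,\Psi(n,x)\}$.

For the first term, use (4.7) and $2\log x-v(n,x)\ge\log n$:
$$\begin{aligned}\Psi(r,y)&\ge(\log x-\epsilon\log n)\big(v(n,x)+2\epsilon\log n-\log2\big)\\&\ge\Psi(n,x)+\epsilon(1-2\epsilon)\log^2n-\log n.\end{aligned}$$
So for large $n_0$, each term of (4.8) is at most half the right side of (4.11). This proves (4.11).

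In the range considered, $I(n,x)\le2\Psi(n,x)+\log n$. The geometric mean of (4.6) and (4.11) therefore gives (4.5). For $x<3$ the quantity $I(n,x)$ is bounded, and (4.5) is trivial. □

**Proof of Theorem 3:** Here $w_i=1/p_i$ and $H=-\sum w_i\log w_i$.

(a) Fix $0<\beta<a/(2H)$, and choose $\Lambda\ge2$ with $2\beta H+2/\Lambda<a$. Put
$$\Psi(n,x)=\log^2x-\Lambda\log x\cdot\log(n/x).$$
We show by induction on $n$ that $F(n,x)\le\exp\{M-\beta\Psi(n,x)\}$ for $1\le x\le n$, where $M=\beta\log^2x_0$ and $x_0$ is large. Since $\Psi(n,tn)\sim\log^2n$, applying this to $\{X_t\}$ and $\{-X_t\}$ proves (a).

The bound is trivial if $x\le x_0$ or $\Psi(n,x)\le0$. So let $x>x_0$ and $n\le x^{1+1/\Lambda}$. Use Lemma 5 with
$$y=x/\log x,\qquad r=\lceil y\rceil-1,\qquad\bar x=x-4y,\qquad x_i=w_i\bar x.$$
Then $F(r,y)=0$. Since $n\le x^{3/2}$, the bound (4.5) gives $F(n_1,x_1)\le F(n,x_1)\le C\exp(-c\log^2x)$. The first product in Lemma 5 is thus at most $r^{-a}\prod F(n_i,x_i)^{w_i}$ for large $x$. Consequently
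$$F(n,x)\le x^{-a+2/\Lambda+o(1)}\max\prod_iF(n_i,x_i)^{w_i}.$$
Here and below the error terms refer to $x\to\infty$. They are uniform in $n$ and do not involve $M$.

We may assume $x_i\le n_i$. We have $\sum w_i\log^2x_i=\log^2x-2H\log x+O(1)$. By concavity of the logarithm,
$$\sum_iw_i\log x_i\cdot\log\frac{n_i}{x_i}\le\log x\cdot\log\frac n{\bar x}=\log x\cdot\log\frac nx+O(1).$$
Hence $\sum w_i\Psi(n_i,x_i)\ge\Psi(n,x)-2H\log x-O(1)$. The induction hypothesis now gives
$$F(n,x)\le x^{-a+2/\Lambda+2\beta H+o(1)}\exp\{M-\beta\Psi(n,x)\}.$$
For large $x_0$ the first factor is at most one, which closes the induction.

(b) Use the construction with the single mark $1$, which we omit from the notation, and with $\pi(\ell)=c\exp(-\beta\log^2\ell)$. Choose $c$ so that (4.2) holds. Then $P(S_n=n)\ge\pi(n)$. It remains to check (2.2). Lemma 3 loses a power of $r$, so we argue more precisely.

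Let $A_1\subset(-\infty,0]$, $A_2\subset[r,\infty)$, and $\xi_i=f_i(X_{A_i})$ with $\|\xi_i\|_{p_i}=1$. For a fixed set $\omega$ of patches, now put $G_i(\omega)=Ef_i(X_{A_i}(\omega))$. Then $\mathrm{Cov}(\xi_1,\xi_2)=\mathrm{Cov}(G_1(\Pi),G_2(\Pi))$ and $\|G_i(\Pi)\|_{p_i}\le1$.

Write $\nabla_JG=G(\Pi\cup\{J\})-G(\Pi\setminus\{J\})$, and reveal the patches one at a time. The martingale difference of $G_i(\Pi)$ at $J$ is $1_{\{J\in\Pi\}}-\pi(|J|)$ times the conditional expectation of $\nabla_JG_i$ given the earlier patches. Orthogonality and Hölder's inequality give the standard bound
$$|\mathrm{Cov}(\xi_1,\xi_2)|\le\sum_J\pi(|J|)\,\|\nabla_JG_1\|_{p_1}\|\nabla_JG_2\|_{p_2}.\tag{4.12}$$
Only the intervals $J=[1-m_1,r+m_2-1]$ with $m_1,m_2\ge1$ contribute. Since $P(J\notin\Pi)\ge1/2$, they satisfy $\|\nabla_JG_1\|_{p_1}\le d_1(m_1)$, where
$$d_1(m)=2+\|G_1(\Pi\cup\{[1-m,0]\})\|_{p_1}.$$
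Define $d_2$ symmetrically, and put $\bar\pi(m)=\sum_{\ell\ge m}\pi(\ell)$. We claim that
$$\sum_{m\ge1}\bar\pi(m)\,d_i(m)^{p_i}\le C,\qquad i=1,2.\tag{4.13}$$

By symmetry, take $i=1$. Let $\mathcal E_m$ be the event that some patch of $\Pi$ starts at $1-m$ and covers $0$. These events depend on disjoint families of patches. They satisfy $\bar\pi(m)/2\le P(\mathcal E_m)\le\bar\pi(m)$, and $\sum_m\bar\pi(m)\le1/100$. Let $N$ be the largest $m$ for which $\mathcal E_m$ occurs, or $0$ if there is none. Put
$$Y=|G_1(\Pi)|^{p_1},\qquad Y_m=|G_1(\Pi\cup\{[1-m,0]\})|^{p_1}.$$
Then $Y_m=Y$ on $\{N\ge m\}$, and $Y_m1_{\{N\le m\}}$ is independent of $\mathcal E_m$. Therefore
$$P(\mathcal E_m)\,EY_m\le E[Y1_{\{N=m\}}]+P(\mathcal E_m)\,EY.$$
Summing over $m$ and using $EY\le1$ proves (4.13).

Group the terms of (4.12) by the length $\ell=m_1+m_2+r-1$. Within each group, apply Hölder's inequality and (4.13). This yields
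$$|\mathrm{Cov}(\xi_1,\xi_2)|\le C\sum_{\ell>r}k(\ell),\qquad k(\ell)=\max_{m_1+m_2\le\ell}\frac{\pi(\ell)}{\bar\pi(m_1)^{w_1}\bar\pi(m_2)^{w_2}}.$$

We have $\pi(j)\ge e^{-2\beta}\pi(m)$ for $m\le j\le m+m/\log(em)$. Hence $\bar\pi(m)\ge e^{-2\beta}m\,\pi(m)/\log(em)$. Put $v_i=\log(\ell/m_i)\in[0,\log\ell]$. The ratio that defines $k(\ell)$ is then at most
$$C\ell^{-1}\log(e\ell)\,e^{-\Sigma},\qquad\Sigma=\sum_iw_iv_i\big(\beta(2\log\ell-v_i)-1\big).$$

By concavity of the logarithm, $v=w_1v_1+w_2v_2\ge H$. If $v\le2H$, the $v_i$ are bounded, and $\Sigma\ge2\beta H\log\ell-C$. If $v>2H$ and $\beta\log\ell\ge1$, then $\Sigma\ge v(\beta\log\ell-1)\ge2\beta H\log\ell-2H$. Only finitely many $\ell$ remain. Since $2\beta H>a$, we conclude that
$$k(\ell)\le C\ell^{-1-2\beta H}\log(e\ell)\le C\ell^{-1-a}.$$
Summing over $\ell>r$ gives (2.2). □
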